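## MAX FORMULAS AND FINITE REPRESENTATIONS BY WEAK SUBGRADIENTS FOR QUASIDIFFERENTIABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasimbeyli and Mammadov represented directional derivatives and radial epiderivatives of nonconvex functions on $\mathbb R^n$ as suprema over weak subgradients $(v,c)$. We sharpen this representation when the norm is Euclidean, $n\ge2$, and the derivative is a difference of two sublinear functions. The supremum is then a maximum in almost every direction. We prove that the directions in which it is not attained with $c\le t$ have measure $(\kappa+o(1))/t$, where $\kappa$ is the mass of the negative singular part of the Laplacian of the derivative. We also determine how many weak subgradients represent the derivative with accuracy $\varepsilon$ in all directions. For bounded Lipschitz constants of the two sublinear functions, the worst-case order is $\varepsilon^{-1/2}$ if $n=2$, $\varepsilon^{-1}\log(1/\varepsilon)$ if $n=3$, and $\varepsilon^{2-n}$ if $n\ge4$. For $n\ge4$ and each such derivative, $\varepsilon^{n-2}$ times the optimal number converges to a dimensional constant times an explicit integral over the concave ridges.

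**Key words.** weak subdifferential, directional derivative, radial epiderivative, quasidifferentiable function, max formula, best approximation

**AMS subject classifications.** 49J52, 90C26, 26B25, 41A25

**1. Introduction.** The directional derivative of a finite convex function on $\mathbb R^n$ is the maximum of the linear functions given by its subgradients. This maximum can be truncated: $O(\varepsilon^{-(n-1)/2})$ subgradients reproduce it within $\varepsilon$ on the unit sphere [3].

The weak subgradients of Azimov and Gasimov [2] replace linear functions by the functions $\langle v,\cdot\rangle-c|\cdot|$. Kasimbeyli and Mammadov [14, Theorems 4.3 and 4.5–4.7] gave conditions under which
$$f(h)=\sup\{\langle v,h\rangle-c|h|:(v,c)\in\partial^wF(\bar x)\},\tag{1.1}$$
where $f$ is the directional derivative or the radial epiderivative of $F$ at $\bar x$. Subsequent work obtained optimality conditions [15], partial extensions to reflexive spaces [12], and formulas for approximately computing weak subgradients [7]. To our knowledge, it has not been determined on how large a set (1.1) is attained with bounded $c$, or how many terms it needs.

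We answer both questions for the Euclidean norm when $f$ is a difference of sublinear functions. For directional derivatives this is quasidifferentiability in the sense of Demyanov and Rubinov [6]. It holds for differences of convex functions and for functions built from smooth ones by finite maxima and minima. Some restriction is needed, because for a Lipschitz $f$ the supremum may be attained in almost no direction (Example 2.6).

Let $U_t$ be the set of unit vectors at which (1.1) is not attained with $c\le t$. Our first result is that
$$\lim_{t\to\infty}t\,\mathcal H^{n-1}(U_t)=\kappa(f),\tag{1.2}$$
where $\kappa(f)$ is the mass, on the unit sphere, of the negative singular part of $\Delta f$. Next, let $N_f(\varepsilon)$ be the least number of weak subgradients whose maximum is within $\varepsilon$ of $f$ on the sphere. We find its worst-case order for every $n\ge2$. For $n\ge4$ we prove
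$$\lim_{\varepsilon\to0}\varepsilon^{n-2}N_f(\varepsilon)=\gamma_n\int_{|z|=1}a_f(z)^{n-2}\,d\mathcal H^{n-2}(z),\qquad 0<\gamma_n<\infty,\tag{1.3}$$
where $a_f$ is half the jump of $\nabla f$ across a concave ridge.

Several ingredients have precedents. Attainment almost everywhere, without a rate, is essentially Alexandrov's theorem; see Zhang, Crooks, and Orlando [19, Proposition 1.10] for the analogue with paraboloids. Lemma 2.7 adapts the Alexandrov–Bakelman–Pucci argument [4], and its first part is a dual form of the rolling estimate of Schütt and Werner [17]. Formula (1.2) resembles the recovery of singular measures from tails of Cauchy integrals [16]. Its main difficulty is cancellation between the two sublinear functions, which we treat with Alberti's rank-one theorem [1].

The localization behind (1.3) follows the pattern of Gruber's asymptotic results for smooth convex bodies [11]. Gaubert, McEneaney, and Qu [10] obtained estimates of that kind for maxima of quadratics with a fixed Hessian. There the count is governed by curvature and has the convex order. In (1.3) the parameter $c$ is free, the exponent is larger, and only concave singularities contribute.

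Section 2 develops estimates for weak subgradients of positively homogeneous functions. Section 3 connects them with the derivatives of $F$. The main theorems are proved in section 4, and section 5 contains concluding remarks.

**2. Weak subdifferentials.** Throughout, $n\ge2$, $d=n-1$, and $k=n-2$. The norm $|\cdot|$ is Euclidean, $B(z,r)$ is a closed ball, and $S$ is the unit sphere. We write $\sigma$ for the restriction of $\mathcal H^d$ to $S$ and put $\omega=\sigma(S)$. The letter $C$ denotes positive constants depending only on $n$. Sublinear functions are finite, and a difference of two of them is called a *DS function*.

**DEFINITION 2.1** (see [2]). *A pair $(v,c)\in\mathbb R^n\times\mathbb R_+$ is a weak subgradient of $F:\mathbb R^n\to\mathbb R$ at $\bar x$ if*
$$F(x)-F(\bar x)\ge\langle v,x-\bar x\rangle-c|x-\bar x|\quad\text{for all }x.$$
*These pairs form the set $\partial^wF(\bar x)$. If the inequality is required only for $x\in V$, we write $\partial^w_VF(\bar x)$.*

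Let $f$ be positively homogeneous and Lipschitz. Its weak subgradients will always be taken at $0$. We identify $(v,c)$ with the minorant $\ell(x)=\langle v,x\rangle-c$ of $f$ on $S$ and call $c$ its *level*. For $x,h\in S$,
$$\langle v,x\rangle-\tfrac t2|x-h|^2=\langle v+th,x\rangle-t.\tag{2.1}$$
Thus the level can be raised without changing the value at a given point $h$.

**DEFINITION 2.2.** *A weak subgradient $\ell$ is $\varepsilon$-accurate at $h\in S$ if $f(h)-\ell(h)\le\varepsilon$, and exact at $h$ if $f(h)=\ell(h)$. A family $\varepsilon$-serves $E\subset S$ if at each point of $E$ some member is $\varepsilon$-accurate. The least size of a family that $\varepsilon$-serves $S$ is $N_f(\varepsilon)$. The set of points at which some weak subgradient of level at most $t$ is exact is $A_t(f)$, and $U_t(f)=S\setminus A_t(f)$.*

The set $W_t(f)=\{v:(v,t)\in\partial^wf(0)\}$ is compact and convex. When it is nonempty, put
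$$f_t(x)=\max_{v\in W_t(f)}\langle v,x\rangle-t|x|.$$
By (2.1), $A_t(f)=\{h\in S:f_t(h)=f(h)\}$, so $A_t(f)$ is closed. Clearly,
$$A_s(f)\cap A_t(g)\subset A_{s+t}(f+g),\qquad A_0(p)=S\ \text{ for sublinear }p.\tag{2.2}$$

The next lemma is a quantitative form of the construction in [14, Theorem 4.3].

**LEMMA 2.3.** *Let $f$ be positively homogeneous and $L$-Lipschitz, and let $t\ge2L$. Then*
$$\big(\sqrt{t^2-L^2}+f(h)\big)h\in W_t(f)\quad\text{for all }h\in S,$$
*and $0\le f-f_t\le L^2/t$ on $S$. If $L=2$ and $0<\varepsilon\le1$, each set $S\cap B(h,\varepsilon/8)$, $h\in S$, is $\varepsilon$-served by one weak subgradient.*

*Proof.* Put $b=\sqrt{t^2-L^2}+f(h)\ge0$ and write $x=sh+y$ with $y\perp h$. If $s\ge0$, add the inequalities
$$f(x)\ge sf(h)-L|y|,\qquad t|x|\ge s\sqrt{t^2-L^2}+L|y|$$
to obtain $f(x)+t|x|\ge bs$. If $s<0$, then $f(x)+t|x|\ge0\ge bs$. Hence $bh\in W_t(f)$, and the error at $h$ is $t-\sqrt{t^2-L^2}\le L^2/t$.

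For $L=2$ and $t=16/\varepsilon$, the error at $x\in S$ is at most $2|x-h|+4/t+t|x-h|^2$. This is at most $3\varepsilon/4$ when $|x-h|\le\varepsilon/8$. $\square$

**LEMMA 2.4.** *Let $p,q$ be sublinear, $f=p-q$, $g=p+q$, and $h\in A_t(-g)$. Then $f$ has a weak subgradient $\ell$ with $f(x)-\ell(x)\le t|x-h|^2$ for all $x\in S$.*

*Proof.* There is $v$ with $g(x)+\langle v,x\rangle\le t|x|$ for all $x$ and with equality at $h$. Take $v_1\in\partial p(h)$ and $v_2\in\partial q(h)$. Then $\langle v_1+v_2+v,x\rangle\le t|x|$ with equality at $h$, so $v_1+v_2+v=th$. Consequently the nonnegative functions $p-\langle v_1,\cdot\rangle$ and $q-\langle v_2,\cdot\rangle$ have sum at most $\frac t2|x-h|^2$ on $S$. Take $\ell(x)=\langle v_1-v_2,x\rangle-\frac t2|x-h|^2$. $\square$

*Example 2.5.* Let $f(x)=-|x_1|$. Its weak subgradients are the pairs with $|v\pm e_1|\le c$. Exactness at level $t$ at a point with $h_1>0$ forces $v=th-e_1$, which is admissible precisely when $h_1\ge1/t$. No weak subgradient is exact where $h_1=0$. Thus $U_t(f)=\{h\in S:|h_1|<1/t\}$.

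*Example 2.6.* There is a $C^1$ function $\Psi$ on $\mathbb R$ whose proximal subdifferential is empty almost everywhere [5]. The function $f(x)=|x|\Psi(x_1/|x|)$ is Lipschitz. Suppose a weak subgradient is exact at $h$, where $|h_1|<1$. Its restriction to the meridian through $h$ gives a smooth function touching $\Psi$ from below at $h_1$. Hence $\sigma(A_t(f))=0$ for every $t$.

We now recall some second-order facts; see [8, Chapters 5 and 6]. The distributional Hessian of a DS function $f$ is a matrix-valued measure. In polar coordinates it equals $r^{n-2}dr\otimes H_f$, where $H_f$ is a measure on $S$. We write the Lebesgue decompositions as
$$H_f=\nabla^2f\,\sigma+H_f^s,\qquad \mu_f:=\operatorname{tr}H_f=\Delta f\,\sigma+\mu_f^s.$$
Here $\nabla^2f$ is the Alexandrov Hessian, which exists almost everywhere. If $f$ is sublinear, then $H_f\ge0$. The polar form of the Laplacian gives $\mu_f(S)=d\int f\,d\sigma$. We define
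$$\kappa(f)=(\mu_f^s)^-(S).\tag{2.3}$$

For sublinear $g$, $z\in S$, and $0<r\le1/8$, we have
$$\operatorname*{osc}_{B(z,r)}\nabla g\le Cr^{-k}\mu_g(B(z,4r)),\tag{2.4}$$
$$\mu_g(B(z,r))\le Cr^{k-1}\inf_{l\text{ affine}}\ \sup_{B(z,3r)}|g-l|.\tag{2.5}$$
To obtain (2.4), apply the gradient bound $\sup_{B(z,r)}|\nabla\varphi|\le Cr^{-n-1}\int_{B(z,2r)}|\varphi|$ for convex functions to $\varphi=g-l$, and use Poincaré's inequality twice. To obtain (2.5), test the Laplacian of $g-l$ with a cutoff function. By (2.5), $\mu_g(B(z,r))=O(r^k)$ uniformly in $z$, so $\mu_g\ll\mathcal H^k$. Also, $\mu_g(B(z,r))=o(r^k)$ whenever $g$ is differentiable at $z$.

**LEMMA 2.7.** *Let $q$ be sublinear and $L$-Lipschitz. Then*

(a) *$\sigma(A_t(-q))\ge\omega(1-L/t)^d$ for $t>L$, and hence $\sigma(U_t(-q))\le CL/t$ for all $t>0$;*

(b) *$\limsup_{t\to\infty}t\,\sigma(U_t(-q))\le\mu_q^s(S)$.*

*Proof.* Write $A_t=A_t(-q)$, $W=W_t(-q)$, and $\bar q=\omega^{-1}\int q\,d\sigma$. Assume first that $q$ is smooth away from $0$, and let $t>L$.

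For each $v\in\partial W$, the nonnegative function $t|x|-q(x)-\langle v,x\rangle$ vanishes at some $h\in A_t$. Therefore $v=th-\nabla q(h)$. Moreover, $tI-\nabla^2q(h)\ge0$ on $h^\perp$ for every $h\in A_t$. The area formula and the inequality $1-s\le e^{-s}$ give
$$\mathcal H^d(\partial W)\le\int_{A_t}\det\big((tI-\nabla^2q)|_{h^\perp}\big)\,d\sigma\le t^d\int_{A_t}e^{-\Delta q/t}\,d\sigma.$$
Since $W\supset B(0,t-L)$, the left side is at least $\omega(t-L)^d$. For $t\ge2L$, Lemma 2.3 shows that the radial function of $W$ is at least $\sqrt{t^2-L^2}-q$. By Jensen's inequality and the isoperimetric inequality, the left side is then also at least $\omega(\sqrt{t^2-L^2}-\bar q)^d$. Thus
$$\frac1\omega\int_{A_t}e^{-\Delta q/t}d\sigma\ \ge\ \begin{cases}(1-L/t)^d,&t>L,\\[2pt] \big(\sqrt{1-L^2/t^2}-\bar q/t\big)^d,&t\ge2L.\end{cases}\tag{2.6}$$

For general $q$, average its rotations against a smooth approximate identity on $SO(n)$. The resulting functions $q_j$ are sublinear, $L$-Lipschitz, and smooth away from $0$. They have mean $\bar q$ and converge to $q$ uniformly on $S$. Since $\mu_q^s\ge0$, a subsequence satisfies $\liminf\Delta q_j\ge\Delta q$ almost everywhere. By compactness, a point lying in infinitely many sets $A_t(-q_j)$ lies in $A_t(-q)$. The integrands are bounded by $1$, so the reverse Fatou lemma gives (2.6) for $q$.

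Part (a) follows because $\Delta q\ge0$. The second bound in (2.6) gives
$$t\sigma(U_t(-q))\le t\omega\Big[1-\big(\sqrt{1-L^2/t^2}-\bar q/t\big)^d\Big]-\int_{A_t}t\big(1-e^{-\Delta q/t}\big)d\sigma.$$
The first term tends to $d\omega\bar q=\mu_q(S)$. By (a) and monotone convergence, the integral tends to $\int\Delta q\,d\sigma$. This proves (b). $\square$

A DS function with a small singular Hessian may be presented as a difference of two functions with large singular Hessians. The following lemma controls that situation.

**LEMMA 2.8.** *Let $p,q$ be sublinear, $e=p-q$, and $g=p+q$. For every $s>0$,*
$$\limsup_{t\to\infty}t\,\sigma(U_t(e))\le C\big(s^{-n}|H_e^s|(S)+s\,\mu_g^s(S)\big).$$

*Proof.* For a finite positive measure $m$ on $S$, let $Mm(h)=\sup_{r>0}r^{-d}m(B(h,r))$. Subtracting a part of $m$ with bounded density and applying the weak-type maximal inequality to the remainder gives
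$$\limsup_{t\to\infty}t\,\sigma\{Mm>t\}\le C\,m^s(S).\tag{2.7}$$

Fix $h\in S$ at which $p,q$ are differentiable and $M_1=M|H_e|(h)$ and $M_2=M\mu_g(h)$ are finite. Almost every $h$ has these properties. Put $\varphi(x)=e(x)-\langle\nabla e(h),x\rangle$. By homogeneity, $\varphi(h)=0$.

Let $r\le1/8$. By (2.4), $|\nabla\varphi|\le CM_2r$ almost everywhere on $B(h,r)$. By the BV Poincaré inequality, the mean oscillation of $\nabla e$ on $B(h,r)$ is at most $CM_1r$. The averages of $\nabla e$ converge to $\nabla e(h)$ as $r\to0$. Summing over dyadic radii, we find that the mean of $|\nabla\varphi|$ on $B(h,r)$ is at most $CM_1r$. Morrey's inequality with exponent $n+1$ now yields
$$\sup_{B(h,r)}|\varphi|\le Cr^2(M_1M_2^n)^{1/(n+1)}\le Cr^2\max\{s^{-n}M_1,\,sM_2\}.$$
If $L$ is a Lipschitz constant of $e$, then $|\varphi(x)|\le16L|x-h|^2$ for $|x-h|>1/8$. By (2.1), $h\in A_t(e)$ whenever $t\ge C\max\{s^{-n}M_1,sM_2,L\}$. Apply (2.7). $\square$

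**3. Radial epiderivatives.** The radial epiderivative $D_rF(\bar x)$ of [13] is the function whose epigraph is the closed cone generated by $\operatorname{epi}F-(\bar x,F(\bar x))$. We treat it together with the directional derivative $F'(\bar x)$.

*Assumption 3.1.* Let $F:\mathbb R^n\to\mathbb R$ and $\bar x\in\mathbb R^n$. One of the following holds, and it defines $f$ and $\mathcal D$.

(a) The derivative $f=F'(\bar x)$ exists, $F(x)-F(\bar x)\ge f(x-\bar x)$ for all $x$, and $\mathcal D=\partial^wF(\bar x)$.

(b) The set $\mathcal D=\partial^wF(\bar x)$ is nonempty, and $f=D_rF(\bar x)$.

(c) The function $F$ is Lipschitz near $\bar x$, the derivative $f=F'(\bar x)$ exists, and $\mathcal D$ is the closure of the union of the sets $\partial_V^wF(\bar x)$ over all neighborhoods $V$ of $\bar x$.

Cases (a) and (b) correspond to [14, Theorems 4.5 and 4.6], where the next lemma is contained for these cases. Case (c) needs no global inequality.

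**LEMMA 3.2.** *Under Assumption 3.1, $\mathcal D=\partial^wf(0)$.*

*Proof.* In (a) and (c), passing to the limit in difference quotients gives $\mathcal D\subset\partial^wf(0)$, since the latter set is closed. In (a), the converse follows from the assumed inequality. In (c), we have $F(\bar x+x)-F(\bar x)=f(x)+o(|x|)$. Hence, for $(v,c)\in\partial^wf(0)$ and $\eta>0$, the pair $(v,c+\eta)$ belongs to some $\partial_V^wF(\bar x)$.

In (b), the epigraph of $\langle v,\cdot\rangle-c|\cdot|$ is a closed cone. It contains $\operatorname{epi}F-(\bar x,F(\bar x))$ if and only if it contains $\operatorname{epi}f$. $\square$

*Remark 3.3.* Formula (1.1) forces $f$ to be lower semicontinuous, and this hypothesis must be added to [14, Theorems 4.3 and 4.5]. For example, (1.1) fails for the function equal to $|x|$ on one ray and to $0$ elsewhere. For Lipschitz $f$, and in particular for DS functions, it follows from Lemmas 2.3 and 3.2.

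**4. Main results.** We first prove the results for DS functions and then transfer them to $F$.

**THEOREM 4.1.** *Let $f=p-q$, where $p,q$ are sublinear and $q$ is $L$-Lipschitz. For each $t>L$, the formula*
$$f(h)=\max\{\langle v,h\rangle-c:(v,c)\in\partial^wf(0),\ c\le t\}$$
*holds on a closed subset of $S$ of measure at least $\omega(1-L/t)^d$. The set $U_t(f)$ on which it fails satisfies*
$$\lim_{t\to\infty}t\,\sigma(U_t(f))=\kappa(f).\tag{4.1}$$

*Proof.* The first assertion follows from (2.2) and Lemma 2.7(a). To prove (4.1), we describe $H_f^s$ in part A and obtain the lower bound in part B. In part C we construct a decomposition of $f$ with almost no singular cancellation, which gives the upper bound.

A. Alberti's theorem [1] states that, for a vector-valued function $u$ of locally bounded variation, $dD^su/d|D^su|$ has rank one $|D^su|$-almost everywhere. Apply it to $\nabla g$, where $g=p+q$. We obtain $H_g^s=\xi\otimes\xi\,\lambda$, with $\lambda=\mu_g^s$ and a Borel unit vector field $\xi$.

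The measures $H_p^s$ and $H_q^s$ are positive semidefinite and have sum $H_g^s$. Their densities with respect to $\lambda$ are therefore multiples of $\xi\otimes\xi$. Thus, for a Borel function $\phi$ with $|\phi|\le1$,
$$H_f^s=\phi\,\xi\otimes\xi\,\lambda,\qquad\kappa(f)=\int\phi^-\,d\lambda.$$

B. For large $t$, the function $f_t+t|\cdot|$ is sublinear. Hence $H_{f_t}^s\ge0$ and $\nabla^2f_t\ge-tI$. Also, $\nabla^2f_t=\nabla^2f$ almost everywhere on the coincidence set $A_t(f)$. For any smooth field $P$ of positive semidefinite matrices on $S$ with $\operatorname{tr}P\le1$, it follows that
$$\int P:dH_{f_t}\ge-t\sigma(U_t(f))+\int_{A_t(f)}P:\nabla^2f\,d\sigma.$$
By Lemma 2.3, $H_{f_t}\to H_f$ as distributions. Since $\sigma(U_t(f))\to0$, we obtain
$$\liminf_{t\to\infty}t\sigma(U_t(f))\ge-\int P:dH_f^s=-\int\phi\,\langle P\xi,\xi\rangle\,d\lambda.$$
Such fields approximate $1_{\{\phi<0\}}\xi\otimes\xi$ in $L^1(\lambda)$. The lower limit is therefore at least $\kappa(f)$.

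C. Given $\eta>0$, choose smooth functions $\alpha,\beta:S\to[0,1]$ such that
$$\int(|\alpha-\phi^+|+|\beta-\phi^-|)\,d\lambda\le\eta.$$
Extend them homogeneously of degree zero. By the product rule, the Hessian measure of $\alpha g$ on $S$ is $\alpha H_g$ plus a measure with bounded density. It annihilates the radial direction, while $H_{|\cdot|}=(I-h\otimes h)\sigma$.

Consequently, for large $b$, the function $p_1=\alpha g+b|\cdot|$ has nonnegative Hessian away from $0$. It is convex on segments avoiding $0$, and by continuity it is sublinear. The same holds for $q_1=\beta g+b|\cdot|$.

Put $e=(p+q_1)-(q+p_1)$, so that $f=p_1-q_1+e$. Then
$$\mu_{q_1}^s(S)\le\kappa(f)+\eta,\qquad|H_e^s|(S)\le\eta,\qquad\mu_{g+p_1+q_1}^s(S)\le3\lambda(S).$$
For $0<\delta<1$, (2.2) gives $U_t(f)\subset U_{(1-\delta)t}(-q_1)\cup U_{\delta t}(e)$. By Lemmas 2.7(b) and 2.8,
$$\limsup_{t\to\infty}t\sigma(U_t(f))\le\frac{\kappa(f)+\eta}{1-\delta}+\frac C\delta\big(s^{-n}\eta+3s\lambda(S)\big).$$
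Let $\eta\to0$, then $s\to0$, and finally $\delta\to0$. $\square$

We turn to finite representations. The following covering lemma is used in both theorems about them.

**LEMMA 4.2.** *Let $f=p-q$ with $p,q$ sublinear and $1$-Lipschitz. Let $0<\varepsilon\le1$, let $t=2^m$ with $m\ge0$ an integer, and put $r=\frac12\sqrt{\varepsilon/t}$. There are an $r$-separated set $X\subset S$ and a family of weak subgradients that $\varepsilon$-serves $S\setminus\bigcup_{z\in X}B(z,r)$, each of cardinality at most*
$$C\varepsilon^{-d/2}\sum_{j=0}^m2^{j(d/2-1)}.\tag{4.2}$$

*Proof.* Put $g=p+q$, $r_j=\frac12\sqrt{2^{-j}\varepsilon}$, $E_{-1}=S$, and
$$E_j=\{x\in S:\operatorname{dist}(x,A_{2^j}(-g))>r_j\},\qquad0\le j\le m.$$
The sets $E_{j-1}\setminus E_j$, together with $E_m$, cover $S$. Choose a maximal $r_j$-separated set $X_j$ in $E_{j-1}\setminus E_j$, and a maximal $r_m$-separated set $X$ in $E_m$.

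The open caps of radius $r_j/2$ centered in $X_j$ are disjoint. For $j\ge1$ they lie in $U_{2^{j-1}}(-g)$. Lemma 2.7(a) therefore gives $\#X_j\le C2^{-j}r_j^{-d}$, and this bound is trivial for $j=0$. Likewise, $\#X\le C2^{-m}r_m^{-d}$.

Each $z\in X_j$ is within $r_j$ of a point of $A_{2^j}(-g)$. Lemma 2.4 supplies a weak subgradient whose error on $S\cap B(z,r_j)$ is at most $2^j(2r_j)^2=\varepsilon$. These weak subgradients form the required family. $\square$

Define
$$\Phi_2(s)=s^{1/2},\qquad\Phi_3(s)=s\log s,\qquad\Phi_n(s)=s^{n-2}\quad(n\ge4).$$

**THEOREM 4.3.** *Let $f=p-q$ with $p,q$ sublinear and $L$-Lipschitz, and let $0<\varepsilon\le L/2$. Then*
$$N_f(\varepsilon)\le C\,\Phi_n(L/\varepsilon).$$
*For $f(x)=-L|x_1|$, we also have $N_f(\varepsilon)\ge C^{-1}\Phi_n(L/\varepsilon)$.*

*Proof.* By scaling, assume $L=1$. Apply Lemma 4.2 with $16/\varepsilon\le t<32/\varepsilon$. Then $r\le\varepsilon/8$, so each remaining cap requires only one weak subgradient by Lemma 2.3. Summing (4.2) gives the upper bound.

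Now let $(v,c)$ be a weak subgradient of $-|x_1|$, and put $y=v+e_1$. Then $|y|\le c$ and $|y-2e_1|\le c$, so $c\ge1$. Let $Z$ be the set of $x\in S$ with $x_1\ge0$ at which it is $\varepsilon$-accurate. For $x\in Z$ we have $\langle y,x\rangle\ge c-\varepsilon$, and hence
$$|y-cx|^2\le2c\varepsilon,\qquad4y_1\ge4+|y|^2-c^2\ge4-2c\varepsilon.$$
The first inequality gives $\sigma(Z)\le C(\varepsilon/c)^{d/2}$. Together they give
$$cx_1\ge1-c\varepsilon/2-\sqrt{2c\varepsilon}.$$
Considering separately $c\varepsilon\le1/8$ and $c\varepsilon>1/8$, we obtain $c(x_1+\varepsilon)\ge1/8$ on $Z$. Thus
$$\int_Z(x_1+\varepsilon)^{-d/2}d\sigma\le C\varepsilon^{d/2}.$$
For a family that $\varepsilon$-serves $S$, the sets $Z$ cover a hemisphere. Therefore
$$N_f(\varepsilon)\ge C^{-1}\varepsilon^{-d/2}\int_0^{1/2}(s+\varepsilon)^{-d/2}ds,$$
which has the asserted order in each dimension. $\square$

For a DS function $f$ and $z\in S$, define
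$$a_f(z)=\tfrac12\max_{|Y|\le1}\big(-f'(z)(Y)-f'(z)(-Y)\big).$$
This number vanishes where $f$ is differentiable. If $f'(z)(Y)=\langle b,Y\rangle-a|\langle\nu,Y\rangle|$ with $|\nu|=1$, then $a_f(z)=\max\{a,0\}$.

**THEOREM 4.4.** *Let $n\ge4$. There is a constant $\gamma_n\in(0,\infty)$ such that, for every DS function $f$ on $\mathbb R^n$,*
$$\lim_{\varepsilon\to0}\varepsilon^kN_f(\varepsilon)=\gamma_n\int_Sa_f^k\,d\mathcal H^k<\infty.\tag{4.3}$$

*Proof.* By scaling, assume $f=p-q$ with $p,q$ sublinear and $1$-Lipschitz. Put $g=p+q$.

The proof has five parts. Part A describes the ridges of $f$, and part B defines the constant through a model problem for a flat ridge. Part C proves the lower bound. Part D constructs weak subgradients near the ridges, and part E shows that the rest of the sphere has negligible cost.

A. Let $J\subset S$ be the set where $g$ is not differentiable. Outside $J$, both $p$ and $q$ are differentiable, so $a_f=0$.

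The nondifferentiability set of a convex function on $\mathbb R^d$ lies in countably many Lipschitz hypersurfaces [18]. Apply this on the hyperplanes $x_i=\pm1$, and use the $C^1$ approximation of Lipschitz functions [8, Chapter 6]. We find that $\mathcal H^k$-almost all of $J$ is covered by countably many sets $\psi(O)$, where $O\subset\mathbb R^k$ is open and $\psi:O\to S$ is $C^1$ and bi-Lipschitz.

For almost every $y\in O$, both $p\circ\psi$ and $q\circ\psi$ are differentiable at $y$. With $z=\psi(y)$, the sets $\partial p(z)$ and $\partial q(z)$ then have width zero along $z$ and along the range of $D\psi(y)$. If $\nu$ is a unit vector orthogonal to these directions, it follows that
$$f'(z)(Y)=\langle b,Y\rangle-a|\langle\nu,Y\rangle|\tag{4.4}$$
for some $b\in\mathbb R^n$ and $a\in\mathbb R$.

The functions
$$f^{z,\varepsilon}(Y)=\varepsilon^{-1}\big(f(z+\varepsilon Y)-f(z)\big)$$
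are $2$-Lipschitz and converge locally uniformly to $f'(z)$. Call $K\subset J$ *regular* if it is a finite disjoint union of compact sets $\psi_i(K_i)$, formula (4.4) holds throughout $K$, and this convergence is uniform in $z\in K$. By Egorov's theorem, an increasing sequence of regular sets exhausts $J$ up to an $\mathcal H^k$-null set. On a regular set, $f'(z)$ and $a_f(z)$ depend continuously on $z$.

B. By a *paraboloid* we mean a function $\alpha-\frac\tau2|Y-Y_0|^2$ with $\tau>0$. For compact $Q\subset\mathbb R^k$ and $w>0$, let $m(Q,w)$ be the least number of paraboloids on $\mathbb R\times\mathbb R^k$ that lie below $-|Y_1|$ everywhere and whose maximum is at least $-|Y_1|-1$ on $[-w,w]\times Q$.

This number is finite by compactness. It is monotone in both arguments, subadditive in $Q$, and invariant under isometries of $\mathbb R^k$. Put
$$\gamma(w)=\inf_{T>0}T^{-k}m([0,T]^k,w),\qquad\gamma_n=\sup_{w>0}\gamma(w).$$
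For every nondegenerate parallelepiped $Q$,
$$m(Q,w)\ge\gamma(w)\operatorname{vol}Q,\qquad\lim_{T\to\infty}T^{-k}m(TQ,w)=\gamma(w)\operatorname{vol}Q.\tag{4.5}$$
For the inequality, cover large cubes by a tiling with translates of $Q$. For the remaining bound in the limit, cover $TQ$ by translates of a nearly optimal cube.

Let $K$ be regular, let $\psi=\psi_i$, and let $z=\psi(y)$ with $y\in K_i$. Put
$$Z(y,T)=[-w,w]\nu+D\psi(y)[0,T]^k\subset z^\perp,\qquad\theta(y)=a_f(z)^k\operatorname{Jac}\psi(y).$$
Let $m_y(T)$ be the analogous least number of paraboloids below $f'(z)$ on $z^\perp$, with error at most $1$ on $Z(y,T)$.

If $a>0$ in (4.4), subtracting the linear part and dilating gives
$$m_y(T)=m\big(aD\psi(y)[0,T]^k,\,aw\big).$$
If $a\le0$, then $m_y(T)\le2$: subtract a small multiple of $|Y|^2$ from each of the two linear pieces. Thus (4.5) yields
$$m_y(T)\ge\gamma(aw)\theta(y)T^k\quad(a>0),\qquad\limsup_{T\to\infty}T^{-k}m_y(T)\le\gamma_n\theta(y).\tag{4.6}$$

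C. Let $K$ be regular, with $a_f\ge a_0>0$ on $K$. Fix $w,T>0$ and put $s=w+2/a_0$. Let $\mathcal L_\varepsilon$ be an optimal family that $\varepsilon$-serves $S$. For a member $\ell=(v,c)$ with $v\ne0$, call $u=v/|v|$ its *vertex*. On $S$,
$$\ell(x)=\ell(u)-\tfrac{|v|}2|x-u|^2.$$

Fix $y\in K_i$ and $z=\psi(y)$. Let $\mathcal L_\varepsilon(y)$ consist of the members that are $\varepsilon$-accurate at $(z+\varepsilon Y)/|z+\varepsilon Y|$ for some $Y\in Z(y,T)$. For such a member, take the second difference of $\langle v,\cdot\rangle-c|\cdot|$ at $z+\varepsilon Y$ with increment $\varepsilon s\nu$. The norm has second derivatives at most $1$ on $z+z^\perp$. By (4.4), uniformly in $Y$,
$$cs^2\varepsilon^2\ge\varepsilon\big(2a(s-|\langle\nu,Y\rangle|)-2+o(1)\big)\ge\varepsilon(2+o(1)).$$
Accuracy also gives $|v|\ge c-3$. Hence $\tau:=\varepsilon|v|\ge1/(2s^2)$ for small $\varepsilon$.

If $\ell$ is $\varepsilon$-accurate at $x$, then $\ell(u)-\ell(x)\le2|x-u|+\varepsilon$. Thus $\rho=|x-u|/\varepsilon$ satisfies
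$$\tfrac\tau2\rho^2\le2\rho+1.\tag{4.7}$$
Consequently, for small $\varepsilon$, all vertices in $\mathcal L_\varepsilon(y)$ lie within $C_1\varepsilon$ of $\psi(y+\varepsilon[0,T]^k)$, where $C_1$ depends only on $w$ and $a_0$. Let $n_\varepsilon(y)$ count all members of $\mathcal L_\varepsilon$ with vertices that close to this set. We claim that
$$\liminf_{\varepsilon\to0}n_\varepsilon(y)\ge m_y(T).\tag{4.8}$$

Suppose $\#\mathcal L_\varepsilon(y)=M$ along a sequence $\varepsilon\to0$. On $(S-z)/\varepsilon$, its members have the rescaled form
$$\varepsilon^{-1}\big(\ell(z+\varepsilon Y)-f(z)\big)=\alpha-\tfrac\tau2|Y-Y_0|^2.$$
The points $Y_0=(u-z)/\varepsilon$ are bounded. So are the numbers $\alpha$, because $f(x)-\varepsilon\le\ell(u)\le f(u)$ at a point $x$ of accuracy. Pass to a subsequence along which all parameters converge, allowing $\tau\to\infty$.

Members with a finite limit of $\tau$ give paraboloids below $f'(z)$ on $z^\perp$. By (4.7), the rescaled accuracy sets of the other members shrink to points. The limit paraboloids therefore have error at most $1$ on $Z(y,T)$ outside a finite set, and by continuity on all of $Z(y,T)$. Hence $M\ge m_y(T)$, proving (4.8).

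The charts are bi-Lipschitz, and the sets $\psi_i(K_i)$ are mutually separated. For small $\varepsilon$, each vertex is therefore counted in at most one chart. In that chart, the corresponding points $y$ lie in a cube of side $(T+C_2)\varepsilon$, where $C_2$ is independent of $T$. Integrate (4.8), and use Fatou's lemma, (4.6), and the area formula:
$$\liminf_{\varepsilon\to0}\varepsilon^kN_f(\varepsilon)\ge\Big(\frac T{T+C_2}\Big)^k\gamma(a_0w)\int_Ka_f^k\,d\mathcal H^k.$$
Let $T\to\infty$ and then $w\to\infty$. Exhausting $\{a_f>0\}$ by such sets $K$ gives the lower bound in (4.3). Applied to $-|x_1|$, this bound and Theorem 4.3 show that $\gamma_n<\infty$.

D. Let $K$ be any regular set and fix $w>0$. We show that its $w\varepsilon$-neighborhood in $S$ can be $\varepsilon$-served by at most
$$\Big(\gamma_n\int_Ka_f^k\,d\mathcal H^k+o(1)\Big)\varepsilon^{-k}\tag{4.9}$$
weak subgradients.

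Fix $\eta>0$, a chart $\psi=\psi_i$, and $y_0\in K_i$, and put $z_0=\psi(y_0)$. There is $\Lambda$, independent of $T$, such that the $w$-neighborhood of $D\psi(y_0)[0,T]^k$ in $z_0^\perp$ lies in a translate of $Z(y_0,T+\Lambda)$ along the range of $D\psi(y_0)$. By (4.6), we can choose $T$ so that
$$M:=m_{y_0}(T+\Lambda)\le(\gamma_n\theta(y_0)+\eta)T^k.$$

We claim that $y_0$ has a neighborhood $V$ with the following property. For small $\varepsilon$ and every axis-parallel cube $Q$ of side $T\varepsilon$ meeting $V\cap K_i$, the $w\varepsilon$-neighborhood of $\psi(Q)$ in $S$ is $(1+\eta)\varepsilon$-served by $M$ weak subgradients.

Otherwise, take exceptional cubes $Q_j$, numbers $\varepsilon_j\to0$, and points $y_j\in Q_j\cap K_i$ tending to $y_0$. We may assume that the cubes $(Q_j-y_j)/\varepsilon_j$ converge. Put $z_j=\psi(y_j)$. Regularity gives $f^{z_j,\varepsilon_j}\to f'(z_0)$ locally uniformly.

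Under the maps $x\mapsto(x-z_j)/\varepsilon_j$, the spheres accumulate only in $z_0^\perp$. The neighborhoods in question accumulate only in a tangential translate of $Z(y_0,T+\Lambda)$. Choose $M$ optimal paraboloids $P$ for this translate, extend them to $\mathbb R^n$ by the same formulas, and put
$$\ell_j(x)=f(z_j)+\varepsilon_j\Big(P\big((x-z_j)/\varepsilon_j\big)-\eta/2\Big).$$
On $S$, each $\ell_j$ is affine, with level $\tau/\varepsilon_j+O(1)>0$. For large $j$ it lies below $f$. Indeed, for bounded rescaled arguments this follows from convergence, and for large arguments it follows from $f^{z_j,\varepsilon_j}(Y)\ge-2|Y|$. On the required neighborhood, the maximum of these $M$ functions has error at most $(1+\eta/2+o(1))\varepsilon_j$. This contradiction proves the claim.

Shrink $V$ so that $\gamma_n\theta(y_0)\le\gamma_n\theta+\eta$ on $V\cap K_i$. A sufficiently fine grid cuts $K_i$ into finitely many compact pieces with null overlaps, each contained in one such neighborhood. A compact piece $E$ meets $(\operatorname{vol}E+o(1))(T\varepsilon)^{-k}$ cubes of a grid of side $T\varepsilon$. Summing, we obtain accuracy $(1+\eta)\varepsilon$ near $\psi(K_i)$ with at most
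$$\Big(\gamma_n\int_{K_i}\theta\,dy+2\eta\operatorname{vol}K_i+o(1)\Big)\varepsilon^{-k}$$
weak subgradients. Apply this with $\varepsilon/(1+\eta)$ and $2w$ in place of $\varepsilon$ and $w$. Summing over $i$ and letting $\eta\to0$ gives (4.9).

E. Fix $0<\delta<1$ and a regular set $K$. For small $\varepsilon$, apply Lemma 4.2 with $\delta/\varepsilon\le t<2\delta/\varepsilon$. Since $d>2$, the bound (4.2) is at most $C\delta^{d/2-1}\varepsilon^{-k}$. It remains to serve the caps $S\cap B(z,r)$ with $z\in X$. Put $R=8\varepsilon/\delta$, so that $R\ge r$ and $R\ge8/t$.

By (2.4), there is $\zeta=\zeta(\delta)>0$ with the following property. If $\mu_g(B(z,4R))\le\zeta\varepsilon^k$, then for some $b$ with $|b|\le2$,
$$|f(x)-f(z)-\langle b,x-z\rangle|\le\varepsilon/4\quad\text{on }B(z,R).$$
Call $z$ *flat* when this measure bound holds. For flat $z$, the function
$$\ell(x)=f(z)+\langle b,x-z\rangle-\varepsilon/4-\tfrac t2|x-z|^2$$
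is a weak subgradient, since outside $B(z,R)$ we have $\frac t2|x-z|^2\ge4|x-z|$. Its error on $S\cap B(z,r)$ is at most $\varepsilon/2+\varepsilon/8$. Each flat point therefore costs one weak subgradient.

The caps centered within $4R$ of $K$ are served by part D with $w=40/\delta$. Consider the remaining nonflat points $z\in X$. Below, $C_\delta$ denotes constants depending only on $n$ and $\delta$. By Lemma 2.3, each of their caps costs at most $C_\delta$ weak subgradients. The sets $S\cap B(z,4R)$ have overlap at most $C_\delta$, have $\mu_g$-measure greater than $\zeta\varepsilon^k$, and lie in
$$G_\varepsilon=\{x\in S\setminus K:\mu_g(B(x,8R))>\zeta\varepsilon^k\}.$$
Their total cost is thus at most $C_\delta\mu_g(G_\varepsilon)\varepsilon^{-k}$.

By (2.5), each point outside $J$ lies outside $G_\varepsilon$ for all small $\varepsilon$. Hence $\limsup\mu_g(G_\varepsilon)\le\mu_g(J\setminus K)$. Altogether,
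$$\limsup_{\varepsilon\to0}\varepsilon^kN_f(\varepsilon)\le\gamma_n\int_Sa_f^k\,d\mathcal H^k+C\delta^{d/2-1}+C_\delta\,\mu_g(J\setminus K).$$
Let $K$ exhaust $J$, using $\mu_g\ll\mathcal H^k$, and then let $\delta\to0$. This proves the upper bound in (4.3).

Finally, Theorem 4.3 shows that the limit is finite. Its lower bound for $-|x_1|$ shows that $\gamma_n>0$. $\square$

We can now state the strengthened form of [14, Theorems 4.5 and 4.6].

**THEOREM 4.5.** *Let Assumption 3.1 hold, and suppose that $f=p-q$ with $p,q$ sublinear and $L$-Lipschitz.*

(a) *For almost every $h\in\mathbb R^n$,*
$$f(h)=\max\{\langle v,h\rangle-c|h|:(v,c)\in\mathcal D\}.$$
*The unit vectors for which no maximizer has $c\le t$ form a set of measure $(\kappa(f)+o(1))/t$ as $t\to\infty$.*

(b) *For $0<\varepsilon\le L/2$, there are $(v_1,c_1),\dots,(v_N,c_N)\in\mathcal D$, with $N\le C\Phi_n(L/\varepsilon)$, such that*
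$$f(h)-\varepsilon|h|\le\max_{i\le N}\{\langle v_i,h\rangle-c_i|h|\}\le f(h)\quad\text{for all }h\in\mathbb R^n.$$
*This order cannot be improved uniformly over the stated class.*

(c) *If $n\ge4$, the least such $N$ satisfies (4.3).*

*Proof.* By Lemma 3.2 and homogeneity, the assertions follow from Theorems 4.1, 4.3, and 4.4. For sharpness in (b), take $F(x)=-L|x_1|$ and $\bar x=0$. $\square$

This also gives a finite counterpart of the optimality condition in [14, Theorem 4.9]. The weak subgradients do not depend on the feasible set.

**COROLLARY 4.6.** *Let the hypotheses of Theorem 4.5 hold in case (a) of Assumption 3.1, and choose a family as in Theorem 4.5(b). Let $\Omega$ be starshaped with respect to $\bar x$. If*
$$\max_{i\le N}\{\langle v_i,x-\bar x\rangle-c_i|x-\bar x|\}\ge0\quad\text{for all }x\in\Omega,\tag{4.10}$$
*then $\bar x$ minimizes $F$ on $\Omega$. Conversely, (4.10) holds if $F(x)\ge F(\bar x)+\varepsilon|x-\bar x|$ on $\Omega$.*

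*Proof.* The first assertion follows from Definition 2.1. For the second, starshapedness and the growth condition give $f(x-\bar x)\ge\varepsilon|x-\bar x|$ on $\Omega$. Apply Theorem 4.5(b). $\square$

**5. Conclusions.** For DS derivatives and the Euclidean norm, the supremum formula of Kasimbeyli and Mammadov becomes a max formula almost everywhere and an approximate finite max formula everywhere. The negative singular part of the Laplacian determines the leading term of the measure of directions that need large $c$. For $n\ge4$, the concave ridges determine the coefficient of $\varepsilon^{2-n}$ in the optimal number of weak subgradients.

The constant $\gamma_n$ is defined by a covering problem, and we have not computed its value. For $n=2$ and $n=3$, we have obtained the sharp worst-case order but no asymptotic formula for each individual function.
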